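# One-Layer Softmax Attention Provably Learns Near-Minimax Nonparametric Regression In Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is known to teach an attention layer the one-nearest neighbor rule when that rule supplies the training targets. Transformers are also known to attain minimax rates in context when their pretraining loss is minimized globally. We prove that gradient-based pretraining on ordinary noisy labels produces a nearly minimax nonparametric learner. We study one softmax head with distance-based scores, Gaussian inputs in $\mathbb R^d$, and tasks that are stationary random functions of an unknown $r$-dimensional projection. Under a mild regularity condition on the tasks, minibatch SGD from a small random initialization reaches, in polynomial time, a risk within a constant factor of the global minimum. The constant depends on neither $d$ nor the context length $N$, which need only be polylogarithmic in $d$. For tasks of smoothness $\alpha\le2$, the trained layer attains the minimax rate $N^{-2\alpha/(2\alpha+r)}$ up to a logarithmic factor, without being told the subspace or the smoothness. When the smoothness varies with direction, it learns the right bandwidth in every direction.

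## 1 Introduction

A pretrained transformer (Vaswani et al., 2017) can solve a new prediction problem from the examples in its prompt, with no change to its weights. This ability is called in-context learning (ICL). Following Garg et al. (2022), it is usually studied by pretraining on prompts generated by random functions and asking which learning algorithm the model acquires.

For linear regression tasks, this question has been answered by following the training dynamics (Zhang et al., 2024; Huang et al., 2024; Chen et al., 2024). For nonparametric tasks there are two partial answers. Li et al. (2024) proved that population gradient descent teaches a softmax attention layer the one-nearest neighbor rule, and Wu and Cao (2026) extended this to $K$ nearest neighbors with chain of thought. There the training target is the nearest neighbor's label, so the algorithm is chosen in advance. A second line of work trains on noisy labels and obtains minimax rates (Kim et al., 2024; Ma et al., 2025; Ching et al., 2026; Anato et al., 2026), but assumes that a nonconvex empirical risk has been minimized globally. Neither shows that gradient-based training finds a statistically optimal nonparametric method.

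We show this for a single attention head. Our contributions are as follows.

- **Optimization.** Minibatch SGD with a constant step size and a small random initialization reaches a risk within a constant factor of the global minimum, using polynomially many prompts (Theorem 1). It needs no regularization, early stopping or staged training.
- **Statistical optimality.** The trained layer is minimax up to a logarithmic factor over a smoothness class of new tasks. It recovers the hidden subspace and the optimal bandwidth in each direction, and its rate does not involve the ambient dimension (Theorem 2 and Corollary 1).
- **Landscape.** Below a fixed risk level, every approximate stationary point is within a constant factor of optimal (Lemma 2). The proof works with the full weight matrix at finite context length. We also show that Theorem 1 fails if our regularity condition on the tasks is dropped (Proposition 2).

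To our knowledge, this is the first proof that softmax attention trained by a gradient method attains near-minimax nonparametric rates in context.

## 2 Preliminaries

This section describes the prompts, the attention layer and the training algorithm. Constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the head dimension $m$ and on the laws of the link function $g$ and of the noise. They never depend on $d$, $U$, $N$ or the training parameters.

### 2.1 In-Context Learning Framework: Nonparametric Regression

All tasks share an unknown matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns. For each prompt we draw a measurable random function $g:\mathbb R^r\to\mathbb R$, inputs $x_1,\dots,x_{N+1}\sim\mathcal N(0,I_d)$ and i.i.d. noise $\xi_1,\dots,\xi_{N+1}$, all independently, and set
$$y_i=g(U^\top x_i)+\xi_i .$$
The model sees $(x_i,y_i)_{i\le N}$ and the query $x:=x_{N+1}$, and predicts $y_{N+1}$. We measure the smoothness of the tasks by
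$$\psi_1(v)=\mathbb E|g(v)-g(0)|^2,\qquad \psi_2(v)=\mathbb E|g(v)-2g(0)+g(-v)|^2 .$$

**Assumption 1 (Training Distribution).**

(i) The noise is centered, with variance $\sigma^2>0$ and a finite fourth moment. Also $\sup_z\mathbb E\,g(z)^4<\infty$.

(ii) We have $\mathbb E[g(z)g(z')]=\int e^{\mathrm i\omega^\top(z-z')}\mu(d\omega)$ for a finite measure $\mu$ that is not concentrated on a proper linear subspace of $\mathbb R^r$.

(iii) There are $\rho_0>1$ and $v_0>0$ such that $\psi_2(v/\rho_0)\le\psi_2(v)/2$ whenever $\|v\|\le v_0$.

Condition (ii) says that $g$ is weakly stationary and depends on all $r$ coordinates. It need not be Gaussian or isotropic. Condition (iii) excludes long gaps between the scales at which $g$ varies. It is a directional analogue of the polished-tail condition of Szabó et al. (2015). It holds whenever
$$\psi_2(v)\asymp\sum_{j=1}^r|v_j|^{2\alpha_j}\qquad\text{for }\|v\|\le v_0,\tag{2.1}$$
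where $\alpha_j\in(0,2]$ and $v=\sum_jv_ju_j$ in some basis $u_1,\dots,u_r$, not necessarily orthogonal.

Examples of (2.1) are Matérn covariances of order $\alpha<2$, products of one-dimensional Matérn covariances of orders $\alpha_j<2$, and the squared exponential covariance, for which all $\alpha_j=2$. Gaussian process priors of this kind are used to pretrain prior-fitted networks (Müller et al., 2022).

### 2.2 One-Layer Softmax Attention Transformers

We use one head of $L^2$ self-attention (Kim et al., 2021). Queries and keys share a trainable matrix $A\in\mathbb R^{m\times d}$, and the head dimension $m$ is any fixed upper bound on $r$. As in Li et al. (2024), the values are frozen to the labels, and the query token attends to itself with label $0$. The prediction is
$$\hat y_A=\sum_{i=1}^Nq_iy_i,\qquad q_i=\frac{\kappa_i}{Z},\qquad \kappa_i=e^{-\|A(x_i-x)\|^2/2},\qquad Z=1+\sum_{i=1}^N\kappa_i. \tag{2.2}$$

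Equivalently, the softmax over all $N+1$ tokens is applied to the scores $\langle Ax_i,Ax\rangle-\frac12\|Ax_i\|^2$. The second term is constant when the inputs lie on a sphere and $A^\top A$ is a multiple of the identity, which is the situation in Li et al. (2024). In our setting some term of this kind is necessary.

**Proposition 1 (Dot Products Alone Are Inconsistent).** *Suppose Assumption 1 holds with $r\ge2$. Replace the scores of the context tokens by $x_i^\top\theta(x)$ and the score of the query token by $\theta_0(x)$, for arbitrary measurable $\theta,\theta_0$. Then $\mathbb E(\hat y-g(U^\top x))^2\ge c$ for every $N$.*

The proof is in Appendix D.

### 2.3 Training Dynamics

The population loss is $\mathbb E(\hat y_A-y_{N+1})^2=\sigma^2+R(A)$, where
$$R(A)=\mathbb E\big(\hat y_A-g(U^\top x)\big)^2,\qquad R^\star=\inf_{A\in\mathbb R^{m\times d}}R(A).$$
We call $R$ the risk. Each step of SGD uses $M$ fresh prompts:
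$$A^{k+1}=A^k-\frac\eta M\sum_{l=1}^M\nabla_A\big(\hat y_{A}^{(k,l)}-y_{N+1}^{(k,l)}\big)^2\Big|_{A=A^k}. \tag{2.3}$$

**Assumption 2 (Initialization).** The entries of $A^0$ are independent $\mathcal N(0,\iota^2)$ variables.

The risk is nonconvex for large $N$. Indeed, $A=0$ is a stationary point whose risk stays bounded away from zero, while $R^\star\to0$.

## 3 Main Results

Section 3.1 compares the SGD iterate with the best possible weights. Section 3.2 gives its worst-case error on new tasks.

### 3.1 Convergence of Stochastic Gradient Descent

**Theorem 1 (Oracle Inequality for SGD).** *Under Assumptions 1 and 2, there are constants $c,C$ such that the following holds for all $d\ge r$, all $U$ and all $\delta\in(0,1)$. Suppose that*
$$0<\iota\le c(\delta/d)^4,\qquad 0<\eta\le c,\qquad N\ge C\log^{r/2}(1/\iota),$$
$$K\ge C\eta^{-1}\big(N^2+\log(1/\iota)\big),\qquad M\ge C\delta^{-1}Kd\,(N^2+\iota^{-3}).$$
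*Then, with probability at least $1-\delta$,*
$$R(A^K)\le C\,R^\star .$$

The proof is in Appendix B, and it also covers population gradient descent. With $\iota=c(\delta/d)^4$ and $\eta=c$, training takes $O(N^2+\log(d/\delta))$ steps and $\mathrm{poly}(N,d,1/\delta)$ prompts. We have not optimized the exponents.

The guarantee is multiplicative and excludes the noise floor $\sigma^2$, so SGD matches whatever rate the architecture can achieve. The context may be much shorter than $d$, because the subspace is learned across prompts.

The next result shows why a condition such as Assumption 1(iii) is needed. Its proof is in Appendix D.

**Proposition 2 (Spectral Gaps Trap Gradient Descent).** *Let $d=m=r=1$. There is a task distribution satisfying Assumption 1(i) and (ii) with the following property. For infinitely many $N$, population gradient descent with $|A^0|\le1$ and $\eta\le1$ has $R(A^k)\ge N^{1/20}R^\star$ for all $k$.*

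### 3.2 Results for New Tasks under Distribution Shift

At test time, the random link $g$ is replaced by a fixed function. Let $\mathcal F$ be the set of measurable $f:\mathbb R^r\to[-1,1]$ such that, for all $z$ and all $\|v\|\le v_0$,
$$|f(z+v)-f(z)|^2\le\psi_1(v),\qquad |f(z+v)-2f(z)+f(z-v)|^2\le\psi_2(v).$$
These functions are everywhere as smooth as the training tasks are on average. Under (2.1), $\mathcal F$ is an anisotropic ball of Hölder–Zygmund type. Write $R_f(A)=\mathbb E(\hat y_A-f(U^\top x))^2$ for the risk when $y_i=f(U^\top x_i)+\xi_i$.

**Theorem 2 (Worst-Case Risk on New Tasks).** *Under Assumption 1, $\sup_{f\in\mathcal F}R_f(A)\le C\,R(A)$ for every $A$ and every $N$.*

Under (2.1), define the mean smoothness $\bar\alpha$, the rate $e_N$ and the bandwidth matrix $\Sigma_N$ by
$$\frac r{\bar\alpha}=\sum_{j=1}^r\frac1{\alpha_j},\qquad e_N=\Big(\frac{(\log N)^{r/2}}N\Big)^{\bar\alpha/(2\bar\alpha+r)},\qquad \Sigma_N=\sum_{j=1}^re_N^{2/\alpha_j}u_ju_j^\top .$$

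**Corollary 1 (Near-Minimax Rate of the Trained Layer).** *Suppose that (2.1) and the conditions of Theorem 1 hold. Then $R^\star\asymp e_N^2$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}R_f(A^K)\lesssim\Big(\frac{(\log N)^{r/2}}N\Big)^{2\bar\alpha/(2\bar\alpha+r)},$$
*and, in the positive semidefinite order,*
$$I+(A^K)^\top A^K\asymp U\Sigma_N^{-1}U^\top+(I-UU^\top). \tag{3.1}$$
*If the noise is Gaussian, every estimator has worst-case risk at least $cN^{-2\bar\alpha/(2\bar\alpha+r)}$ over $\mathcal F$, even if it knows $U$.*

Both proofs are in Appendix C. By (3.1), the attention window has width of order $e_N^{1/\alpha_j}$ along the $j$-th hidden direction and does not localize in the irrelevant directions. Since $R^\star\asymp e_N^2$, the logarithmic factor is not caused by training. It is the cost of using a single bandwidth matrix for unbounded inputs.

## 4 Sketch of Proof

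We outline the proof of Theorem 1. Let $E$ be the range of $U$. We identify $\mathbb R^r$ with $E$, so that $\mu$ is a measure on $E\subseteq\mathbb R^d$.

**Bias and Variance in the Gradient.** Put
$$W=A^\top A,\qquad S=(I+W)^{-1},\qquad T=I-S,\qquad \Sigma=U^\top SU,\qquad n_0=N\sqrt{\det S}.$$
Given $x$, the expected total weight of the context is $n=n_0e^{-x^\top Tx/2}$. For a frequency $\omega\in E$, let $a=\omega^\top S\omega$ and $b=\|S\omega\|^2$. The squared bias at infinite context length and the size of the variance are
$$B=\int F(a,b)\,d\mu,\quad F(a,b)=1-2e^{-(a+b)/2}+e^{-a},\qquad V=\mathbb E\frac1{1+n}.$$
Writing $F_a,F_b$ for the partial derivatives of $F$, define
$$H_1=\int F_a\,S^{1/2}\omega\omega^\top S^{1/2}d\mu,\qquad H_2=\int F_b\,S^{1/2}\omega\omega^\top S^{1/2}d\mu,\qquad H=H_1+SH_2+H_2S .$$

Only $E$ and the row space of $A$ affect the risk. The following expansion is therefore needed only in bounded dimension.

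**Lemma 1 (Expansion of the Risk and Its Gradient).** *Suppose $d\le3m$ and $\ell:=\log n_0\ge1$. Let $\varepsilon_A=1/\ell+\int\min(1,\sqrt a)\,d\mu$. Then*
$$R=B+V'+O(\varepsilon_AV),\qquad \nabla R(A)=2AS^{1/2}(\Gamma-H+\mathcal E)S^{1/2}.$$
*Here $V'\asymp V$, the symmetric matrix $\Gamma$ commutes with $T$ and satisfies $\Gamma\asymp VT$, and $\mathcal E$ is symmetric with $\|\mathcal E\|\lesssim\varepsilon_AV$.*

**Stationary Points at Low Risk.** At a stationary point of low risk, Lemma 1 gives $T\Gamma\approx TH$. We test this balance in three ways. The first shows that $A$ is small on $E^\perp$. The second shows that $B\lesssim V$. The third applies when $A$ uses a narrower window than a competitor in some direction, and bounds $V$ by the competitor's squared bias.

**Lemma 2 (Stationary Points Are Nearly Optimal).** *There are constants $c_0,C_0$ such that $R(A)\le c_0$ and $\|\nabla R(A)\|_F\le c_0/N$ together imply $R(A)\le C_0R^\star$.*

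**Reaching Low Risk.** A constant step size is possible because the risk stays smooth however sharp the attention becomes.

**Lemma 3 (Uniform Smoothness).** *The function $R$ and its first three derivatives, taken with respect to the Frobenius norm, are bounded by a constant $L$. The single-prompt gradient in (2.3) has mean $\nabla R(A)$ and second moment $O(d)$.*

From a small initialization, the least singular value of $AU$ grows geometrically. The part of $A$ acting on $E^\perp$ may also grow, but only at rate $\varepsilon+C_\varepsilon\|\nabla R\|_F^2$, for any chosen $\varepsilon>0$. The second term has a bounded sum along the trajectory. All $r$ relevant directions are therefore learned while the irrelevant part is still negligible.

**Lemma 4 (Escape from the Initialization).** *Let $\iota$ and $\eta$ be below a small constant, and let $N\ge C\log^{r/2}(1/\iota)$. Suppose that $\|A^0\|_F\le\iota^{7/8}$, that $\sigma_{\min}(A^0U)\ge\iota^{5/4}$, and that $A^{k+1}=A^k-\eta(\nabla R(A^k)+\Xi_k)$ with $\|\Xi_k\|_F\le\iota^{3/2}$. Then $R(A^k)\le c_0$ for some $k\le C\eta^{-1}\log(1/\iota)$.*

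After this time, Lemma 2 forces the risk to decrease until it is $O(R^\star)$.

## 5 Conclusion

We have shown that SGD on noisy prompts turns one attention head into a nearly minimax nonparametric learner. Training selects the relevant subspace and balances bias against variance in every direction. The analysis uses Gaussian inputs, stationary tasks, distance-based scores, frozen values and a fixed head dimension. The rate saturates at smoothness two, where Corollary 1 shows that no choice of weights does better. Whether several trained heads can reach higher-order rates remains open.

## Appendix A. Related Works

**In-Context Learning.** Collins et al. (2024) showed that minimizers of the pretraining loss adapt the attention window to the Lipschitz constant and the noise level, and to low-rank structure for linear tasks. Shen et al. (2026) study multi-index tasks with a shared subspace, as we do. They observe that trained attention scores resemble an anisotropic Gaussian kernel, and they bound the error of the global empirical risk minimizer. Equation (3.1) proves that training produces such a kernel in our model. The minimax results cited in Section 1 allow other designs and function classes, including smoothness above two, but do not prove that training finds the required weights.

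**Optimization of Transformers.** Oko et al. (2024) analyze layer-wise training for polynomial single-index tasks, with a context length governed by the dimension of a shared subspace. Le et al. (2026) and Eppert et al. (2026) study training for in-context estimation of a threshold and of a mean. These task families are parametric. Computing infinite-context attention by tilting a Gaussian is a standard device; see Goel et al. (2026). Separating signal and nuisance components after a small initialization is familiar from matrix sensing (Stöger and Soltanolkotabi, 2021).

**Metric Learning.** The predictor (2.2) is a regularized Nadaraya–Watson estimator. Weinberger and Tesauro (2007) proposed learning its metric by gradient descent. Conn and Li (2017) proved multi-index rates when the metric minimizes a cross-validation criterion. For kernel ridge regression, Ruan et al. (2025) and Li and Ruan (2025) showed that stationary points and gradient flows suppress Gaussian noise variables. Step 1 in the proof of Lemma 2 establishes a related phenomenon by a different argument.

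**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|\mu|$ for the mass of $\mu$. The eigenvalues of $W,S,T$ are $w_j$, $s_j=1/(1+w_j)$ and $t_j=1-s_j$. We split $A=(A_1,A_2)$ according to $\mathbb R^d=E\oplus E^\perp$. Finally,
$$\Delta_i=x_i-x,\qquad \nu=1+n,\qquad \zeta=S^{1/2}x,\qquad J=1+\|\zeta\|^2,\qquad \beta(\Sigma)=\int\min\big(1,(\omega^\top\Sigma\omega)^2\big)d\mu .$$

## Appendix B. Proof for Theorem 1

We prove Lemmas 1–4 in order and then combine them. Lemmas 6–8 are in Appendix E. Assumption 1(iii) enters only through Lemma 6(iii), in Step 2 of Section B.2.

We first record some elementary facts. By Assumption 1(ii),
$$R(A)=\sigma^2\,\mathbb E\sum_iq_i^2+\int\mathbb E\Big|\sum_iq_ie^{\mathrm i\omega^\top\Delta_i}-1\Big|^2d\mu. \tag{B.1}$$
We have $0\le b\le a$ and $F=(1-e^{-a/2})^2+2e^{-a/2}(1-e^{-b/2})$. Hence
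$$F\asymp\min(1,a^2+b),\qquad \tfrac17\min(1,a^2)\le F\le\min\big(1,\ a,\ a^2/4+b\big). \tag{B.2}$$
Since $F_b=e^{-(a+b)/2}$ and $F_a=F_b-e^{-a}$,
$$e^{-a}\le F_b\le e^{-a/2},\qquad 0\le F_a\le ae^{-a/2},\qquad 0\preceq H_1\preceq H_2,\qquad \operatorname{tr}H_2\le|\mu|. \tag{B.3}$$
The identity $dS=-S\,dW\,S$ gives $\nabla_WB=-S^{1/2}HS^{1/2}$.

The quantities $R,B,V,n_0,\Sigma$ do not change if we replace $\mathbb R^d$ by a subspace containing $E$ and the rows of $A$. This replacement cannot increase $\|\nabla R\|_F$. When comparing at most two weight matrices, we may therefore assume $d\le3m$.

Define the tilted expectation $\mathbb E^\sharp\Psi=\mathbb E[\kappa_1\Psi(\Delta_1)\mid x]/\mathbb E[\kappa_1\mid x]$. Completing the square shows that $N\,\mathbb E[\kappa_1\mid x]=n$, and that $\Delta_1\sim\mathcal N(-Sx,S)$ under $\mathbb E^\sharp$. Let $\|\cdot\|_p$ be the $L^p$ norm given $x$. For every fixed $p\ge2$,
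$$\|1/Z\|_p\lesssim1/\nu,\qquad \Big\|\sum_i\kappa_i\Psi(\Delta_i)-n\,\mathbb E^\sharp\Psi\Big\|_p\lesssim\sqrt\nu\,\big(\mathbb E^\sharp|\Psi|^p\big)^{1/p}. \tag{B.4}$$
The first bound follows from $Z\ge1$ and the Chernoff bound $\mathbb P(\sum_i\kappa_i\le n/2\mid x)\le e^{-n/8}$. The second is Rosenthal's inequality combined with $\kappa_i\le1$.

### B.1 Expansion of the Gradient

*Proof of Lemma 1.* Regard $R$ as a function of the symmetric matrix $W$. We may differentiate (B.1) under the integrals, since the $q_i$ are bounded and their derivatives are bounded by quadratics in the inputs.

Fix $x$, $\omega$ and a symmetric matrix $X$ with $\|X\|\le1$. A dot denotes the derivative with respect to $W$ in the direction $S^{-1/2}XS^{-1/2}$. Then $\dot\kappa_i=\kappa_i\varsigma_i$, where $\varsigma_i=-\frac12\Delta_i^\top S^{-1/2}XS^{-1/2}\Delta_i$. Under $\mathbb E^\sharp$ we have $S^{-1/2}\Delta_1\sim\mathcal N(-\zeta,I)$, so $(\mathbb E^\sharp|\varsigma_1|^p)^{1/p}\lesssim J$. In particular $|\dot n|\lesssim Jn$.

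Write $Y=O_*(h)$ if $\|Y\|_p\le C_ph$ and $\|\dot Y\|_p\le C_pJh$ for every $p$. By Hölder's inequality, such bounds can be multiplied. Let $\bar\kappa=\mathbb E^\sharp\kappa_1$. Applying (B.4) to each sum and to its derivative gives
$$Z-\nu=O_*(\nu^{1/2}),\qquad \sum_i\kappa_i^2-n\bar\kappa=O_*(\nu^{1/2}),\qquad \frac1Z=O_*(\nu^{-1}),\qquad \frac1Z-\frac1\nu=O_*(\nu^{-3/2}).$$

*The signal term.* Let
$$\varphi=\mathbb E^\sharp e^{\mathrm i\omega^\top\Delta_1}=e^{-\mathrm i\omega^\top Sx-a/2},\qquad \phi_i=e^{\mathrm i\omega^\top\Delta_i}-\varphi,\qquad \theta=\min(1,\sqrt a).$$
Under $\mathbb E^\sharp$, the variable $\omega^\top\Delta_1$ is Gaussian with variance $a$. Hence $(\mathbb E^\sharp|\phi_1|^p)^{1/p}\lesssim\theta$, and $\dot\varphi=\mathbb E^\sharp[\varsigma_1\phi_1]=O(\theta J)$. Since $|\omega^\top Sx|\le\sqrt a\|\zeta\|$, we also have $\varphi-1=O_*(\theta J)$.

Put $Y=\sum_i\kappa_i\phi_i$. Both $Y$ and $\dot Y=\sum_i\kappa_i(\varsigma_i\phi_i-\dot\varphi)$ are centered given $x$, so (B.4) gives $Y=O_*(\theta\sqrt\nu)$. Now
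$$\sum_iq_ie^{\mathrm i\omega^\top\Delta_i}-1=(\varphi-1)+\frac{Y-\varphi}Z,\qquad \frac{Y-\varphi}Z=\frac Y\nu+O_*(\nu^{-1}).$$
Expand the square. The cross term between $\varphi-1$ and $Y/\nu$ has mean zero, as does its derivative. Therefore
$$\mathbb E\Big[\Big|\sum_iq_ie^{\mathrm i\omega^\top\Delta_i}-1\Big|^2\,\Big|\,x\Big]=|\varphi-1|^2+O_*\big(\theta J\nu^{-1}+\nu^{-2}\big).$$
The mean of $|\varphi-1|^2$ over $x$ is $F(a,b)$. By Lemma 7, the remainder and its derivative integrate over $x$ and $\mu$ to $O(\varepsilon_AV)$.

*The noise term.* We have $\sum_iq_i^2=\Upsilon+O_*(\nu^{-3/2})$, where $\Upsilon=n\bar\kappa/\nu^2$. By Lemma 7, the remainder and its derivative have mean $O(V/\ell)$, and $V':=\sigma^2\mathbb E\Upsilon\asymp V$.

The number $n\bar\kappa$ is given by the formula for $n$ with $2W$ in place of $W$. Moreover $(I+2W)^{-1}=SP$, where $P=(I+T)^{-1}$. Differentiating the two formulas gives
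$$\big(\log(\bar\kappa/n)\big)^{\displaystyle\cdot}=\operatorname{tr}((I-P)X)+\zeta^\top(X-PXP)\zeta .$$
The derivative $\dot\Upsilon$ equals $\Upsilon$ times this expression, plus $2\Upsilon\dot n/(n\nu)=O(J\nu^{-2})$.

In an eigenbasis of $W$, the function $\Upsilon$ is even in each coordinate $\zeta_j$, so the off-diagonal terms have mean zero. Hence $\sigma^2\mathbb E\dot\Upsilon=\operatorname{tr}(\Gamma X)+O(V/\ell)$, where $\Gamma$ is diagonal with
$$\Gamma_{jj}=\sigma^2\,\mathbb E\Big[\Upsilon\Big(\frac{t_j}{1+t_j}+\frac{t_j(2+t_j)}{(1+t_j)^2}\zeta_j^2\Big)\Big]\asymp t_jV .$$
The last comparison uses $\Upsilon\le1/\nu$ and Lemma 7.

As $X$ was arbitrary, $S^{-1/2}(\nabla_WR)S^{-1/2}=\Gamma-H+O(\varepsilon_AV)$. The lemma follows from $\nabla R(A)=2A\nabla_WR$. ∎

### B.2 Stationary Points at Low Risk

The modulus in (B.1) is at least $1-\sum_iq_i=1/Z$, and $\mathbb EZ\le1+n_0$. By Jensen's inequality,
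$$R(A)\ge|\mu|(1+n_0)^{-2}. \tag{B.5}$$

Suppose $R(A)\le c_0$, and let $o(1)$ denote quantities that tend to zero uniformly as $c_0\to0$. By (B.5), $1/n_0=o(1)$. Lemma 7 then gives $V=o(1)$, and Lemma 1 gives $B=o(1)$. By (B.2), Hölder's inequality and Lemma 6(i), both $\varepsilon_A$ and $\|\Sigma\|$ are $o(1)$. Thus, for small $c_0$,
$$R(A)\le c_0\quad\Longrightarrow\quad R(A)\asymp B+V. \tag{B.6}$$

*Proof of Lemma 2.* Fix any $A^*$ with $R(A^*)\le R(A)$, and mark its quantities with an asterisk. It suffices to show $R(A)\lesssim R(A^*)$. We may assume $d\le3m$.

We have $\|AS^{1/2}y\|=\|T^{1/2}y\|$ for all $y$. Also $\|S^{-1/2}\|\le N/n_0$ and $V\ge1/(2n_0)$. Lemma 1 and the bound on the gradient therefore give
$$\|T(\Gamma-H)\|=o(1)\,V,\qquad\text{and hence}\qquad\|TH\|\lesssim V. \tag{B.7}$$
Let $\tilde E=S^{1/2}E$, so that $\tilde E^\perp=S^{-1/2}E^\perp$. Both $H_1$ and $H_2$ vanish on $\tilde E^\perp$. Thus
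$$Hu=H_2Su=-H_2Tu\quad\text{and}\quad u^\top Hu=0\qquad\text{for }u\in\tilde E^\perp. \tag{B.8}$$

**Step 1: $A$ is small on $E^\perp$.** Take $z\in E^\perp$, scaled so that $u=S^{-1/2}z$ is a unit vector. By (B.8),
$$u^\top T(\Gamma-H)u=u^\top T\Gamma u+(Tu)^\top H_2(Tu)\gtrsim V\|Tu\|^2 .$$
So (B.7) gives $\|Tu\|=o(1)$. Since $u^\top Tu=\|Az\|^2/(\|z\|^2+\|Az\|^2)$, we get $\|A_2\|=o(1)$. Choose $c_0$ so small that $\|A_2\|\le1/2$ and $\|\Sigma\|\le1/4$.

**Step 2: $B\lesssim V$.** For $\omega\in E$ and a unit vector $z\in E^\perp$,
$$|z^\top S\omega|=|z^\top T\omega|=|\langle Az,AS\omega\rangle|\le\sqrt a/2 .$$
Also $\|\Sigma\omega\|^2\le a/4$. Hence $b\le a/2$. For $y=S^{1/2}\omega$, this says that $y^\top Ty=a-b\ge\|y\|^2/2$.

The compression of $T$ to $\tilde E$ therefore has an inverse of norm at most $2$. So every unit vector $y\in\tilde E$ can be written as $y=Ty'+u$, with $\|y'\|\le2$, $u\in\tilde E^\perp$ and $\|u\|\le3$. By (B.7) and (B.8),
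$$y^\top Hy=(Ty')^\top H(Ty'+2u)\lesssim V .$$
Summing over orthonormal bases of $\tilde E$ and $\tilde E^\perp$ gives $\operatorname{tr}H\lesssim V$.

On the other hand, $b\le a/2$ implies $F_a\ge ae^{-a}/4$. Thus
$$\operatorname{tr}H=\int(aF_a+2bF_b)\,d\mu\ge\int e^{-a}F\,d\mu .$$
Take $\rho$ from Lemma 6(iii). By (B.2),
$$\int_{a>\rho}F\,d\mu\le\beta(\Sigma/\rho)\le\beta(\Sigma)/14\le B/2 .$$
Hence $B\le2e^\rho\operatorname{tr}H\lesssim V$.

**Step 3: $V\lesssim R(A^*)$.** By Step 1 and Lemma 8, $S\asymp\Sigma\oplus I$. There are two cases.

*Case $\Sigma\succeq\Sigma^*$.* By Cauchy interlacing and $S^*\preceq I$, the ordered eigenvalues of $\Sigma^*\oplus I$ dominate those of $S^*$. Hence $s_j\gtrsim s_j^*$ for all $j$, and $\lambda:=n_0/n_0^*\gtrsim1$. Since $\ell=\ell^*+\log\lambda$, formula (E.1) gives
$$V/V^*\lesssim\lambda^{-1}\big(1+\max(0,\log\lambda)\big)^{d/2}\lesssim1 .$$
By (B.6), $V^*\lesssim R(A^*)$.

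*Case $\Sigma\not\succeq\Sigma^*$.* There is $u\in E$ with $u^\top\Sigma^{-1}u=1>u^\top(\Sigma^*)^{-1}u$. Put $\beta^*=\beta(\Sigma^*)$. By Cauchy–Schwarz and Lemma 6(i),
$$\langle u,\omega\rangle^2\le\min(a,a^*),\qquad\|u\|^2\le\|\Sigma^*\|\lesssim\sqrt{\beta^*}. \tag{B.9}$$

Let $y=S^{-1/2}u$. Then $1\le\|y\|\lesssim1$ and $\|Sy\|^2=u^\top\Sigma u\le1/16$. So $\|Ty\|\ge3/4$, and $y^\top T^3y\ge\|Ty\|^4/\|y\|^2\gtrsim1$. Thus $(Ty)^\top\Gamma(Ty)\gtrsim V$, and (B.7) yields
$$V\lesssim(Ty)^\top H(Ty)=\int\Big(F_a\langle Tu,\omega\rangle^2+2F_b\langle Tu,\omega\rangle\langle Tu,S\omega\rangle\Big)d\mu .$$
Here $|\langle Tu,\omega\rangle|\le\min(a,a^*)^{1/2}+\|u\|\sqrt b$ and $|\langle Tu,S\omega\rangle|\le\|u\|\sqrt b$.

Write $[t]=\min(1,t)$, and note that $t\le(1+a)[t]$ for $0\le t\le a$. The factor $e^{-a/2}$ in (B.3) absorbs all powers of $1+a$. The integrand is therefore at most a constant times
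$$[a][a^*]+\|u\|^2[b]+\|u\|\sqrt{[a^*][b]} .$$
We have $\int[a]^2d\mu\lesssim B$, $\int[b]\,d\mu\lesssim B\lesssim\sqrt B$ and $\int[a^*]\,d\mu\lesssim\sqrt{\beta^*}$. By (B.9) and Cauchy–Schwarz, each of the three terms has integral $O(\sqrt{B\beta^*})$. Step 2 now gives $V\lesssim\sqrt{V\beta^*}$. Hence $V\lesssim\beta^*\lesssim R(A^*)$.

Steps 2 and 3, together with (B.6), prove the lemma. ∎

### B.3 Smoothness of the Risk

*Proof of Lemma 3.* Fix a direction $D$ with $\|D\|_F=1$, and let $\partial$ be the derivative along it. Put $\chi_i=1+\|A\Delta_i\|^2+\|D\Delta_i\|^2$. For $j\le3$ we have $|\partial^j\kappa_i|\lesssim\kappa_i\chi_i^j$. The quotient rule and the inequalities of Jensen and Young give
$$|\partial^jq_i|\lesssim q_i\Big(\chi_i^j+\sum_lq_l\chi_l^j\Big).$$
Given the inputs, the labels have bounded fourth moments. By the inequalities of Minkowski and Jensen,
$$\mathbb E|\partial^j\hat y_A|^4\lesssim\mathbb E\sum_iq_i\chi_i^{4j}\le N\,\mathbb E\frac{\kappa_1\chi_1^{4j}}{Z-\kappa_1}\lesssim\mathbb E\,\mathbb E^\sharp\chi_1^{4j}.$$
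The last step uses conditional independence, (B.4) for $N-1$ tokens, and $n\le1+(N-1)n/N$.

Under $\mathbb E\,\mathbb E^\sharp$, the vector $\Delta_1$ is $\mathcal N(0,S+S^2)$. So $A\Delta_1$ and $D\Delta_1$ are centered Gaussian vectors with second moments at most $2m$ and $2$. All moments of $\chi_1$ are thus bounded, and $\mathbb E|\partial^j\hat y_A|^4\lesssim1$ for $0\le j\le3$.

The pointwise bounds above justify differentiating under the expectation. We obtain bounds on the directional derivatives of $R$, and polarization gives the full derivatives. The stochastic gradient $2(\hat y_A-y_{N+1})\nabla\hat y_A$ is unbiased. By Cauchy–Schwarz, each of its $md$ entries has second moment $O(1)$. ∎

For $\eta\le1/L$, any update $A^{k+1}=A^k-\eta(\nabla R(A^k)+\Xi_k)$ consequently satisfies
$$R(A^{k+1})\le R(A^k)-\tfrac\eta2\|\nabla R(A^k)\|_F^2+\tfrac\eta2\|\Xi_k\|_F^2. \tag{B.10}$$

### B.4 Evolution from a Small Initialization

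Write $\bar A=(A_1,0)$. Reflecting the inputs in $E$ shows that $R(A_1,A_2)=R(A_1,-A_2)$. Let $\mathcal K$ be the $A_2$-block of the Hessian of $R$ at $\bar A$. By this symmetry and Lemma 3,
$$\nabla_{A_1}R(A)=\nabla_{A_1}R(\bar A)+O(\|A_2\|_F^2),\qquad\nabla_{A_2}R(A)=\mathcal KA_2+O(\|A_2\|_F^2). \tag{B.11}$$

In this subsection, $W=A_1^\top A_1$ and $S,T,H,H_2$ denote the $r\times r$ matrices associated with $\bar A$. Define
$$c_\mu=\min_{\|u\|=1}\int e^{-\|\omega\|^2}\langle u,\omega\rangle^2d\mu>0,\qquad\vartheta(s)=\int\min(1,s\|\omega\|^2)\,d\mu .$$
Note that $\vartheta(s)\to0$ as $s\to0$.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there are $n_\varepsilon,C_\varepsilon$ such that the following holds whenever $n_0(\bar A)\ge n_\varepsilon$.*

*(i) We have $R(\bar A)\le\vartheta(\|S\|)+\varepsilon$.*

*(ii) We have $\nabla_{A_1}R(\bar A)=2A_1G$, where $G$ is symmetric, $\|G\|\lesssim1$, and $G_{jj}\le-2c_\mu s_j^3+\varepsilon$ in an eigenbasis of $W$.*

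*(iii) The least eigenvalue of $\mathcal K$ is at least $-\varepsilon-C_\varepsilon\|\nabla R(\bar A)\|_F^2$.*

*Proof.* By (E.1), $V\to0$ uniformly as $n_0\to\infty$. Part (i) then follows from Lemma 1 and (B.2).

By (B.3), $c_\mu s_j\le(H_2)_{jj}\le\vartheta(s_j)$. Hence
$$(\nabla_WB)_{jj}=-s_jH_{jj}\le-2s_j^2(H_2)_{jj}\le-2c_\mu s_j^3 .$$
Lemma 1 gives $G=\nabla_WB+O(V)$, which proves (ii). We also obtain
$$\|\nabla_{A_1}B(\bar A)\|_F^2\gtrsim\sum_jw_js_j^6,\qquad\|\nabla_{A_1}(R-B)(\bar A)\|_F\lesssim V. \tag{B.12}$$

For (iii), consider the path $(A_1,hD)$ with $\|D\|_F=1$, and put $Q=D^\top A_1S^{1/2}$. By block inversion, the $E$-block of the matrix $(I+A^\top A)^{-1}$ along this path is $S+h^2S^{1/2}Q^\top QS^{1/2}+O(h^4)$. Its off-diagonal block is $-hQS^{1/2}+O(h^3)$. Substituting these into $a$ and $b$ gives
$$\frac12\frac{d^2B}{dh^2}\Big|_{h=0}=\operatorname{tr}\big(Q(H+H_2)Q^\top\big)\ge-\|T^{1/2}HT^{1/2}\|\ge-3\operatorname{tr}(TH_2)\ge-3\sum_jt_j\vartheta(s_j).$$
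Here we used $S^{1/2}WS^{1/2}=T$ and $0\preceq H_1\preceq H_2$.

The quantity $t_j\vartheta(s_j)$ tends to zero both as $w_j\to0$ and as $w_j\to\infty$. On compact subsets of $(0,\infty)$, the quantity $w_js_j^6$ is bounded below. By (B.12), the second derivative of $B$ is therefore at least $-\varepsilon/2-C_\varepsilon'\|\nabla_{A_1}B(\bar A)\|_F^2$.

It remains to pass from $B$ to $R$. A second derivative of $R$ in a unit direction differs from the central difference quotient with step $h$ by at most $Lh$. The same holds for the smooth function $B$, because it is the pointwise limit of $R$ as $N\to\infty$. The two second derivatives therefore differ by at most $2Lh+4h^{-2}\sup|R-B|$, where $h\le1$ and the supremum is over the unit ball around $\bar A$. On this ball $n_0$ changes by a bounded factor, so the supremum tends to zero as $n_0(\bar A)\to\infty$. Choose $h$ small and then $n_\varepsilon$ large, and use (B.12). ∎

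*Proof of Lemma 4.* Choose $\Lambda\ge1$ with $\vartheta(1/\Lambda)\le c_0/3$. Set
$$\gamma=\frac{c_\mu}{r(1+\Lambda)^3},\qquad\varepsilon=\min\Big(\frac\gamma{100},\frac{c_0}3\Big),\qquad k_1=\Big\lceil\frac{3\log(1/\iota)}{\gamma\eta}\Big\rceil .$$
Summing (B.10) gives
$$\sum_{k<k_1}\eta\|\nabla R(A^k)\|_F^2\lesssim1. \tag{B.13}$$
By Cauchy–Schwarz, $\|A^k\|_F^2\lesssim\log(1/\iota)$ for $k\le k_1$. Hence $n_0(\bar A^k)\gtrsim N/\log^{r/2}(1/\iota)$. By the condition on $N$, Lemma 5 applies at all these times.

Let $k_0$ be the first time at which $W\succeq\Lambda I$, and let $\Phi_k$ be the value of $\operatorname{tr}W^{-1}$ at time $k$. We prove by induction that, for $k\le\min(k_0,k_1)$,
$$\|A_2^k\|_F\le\iota^{3/4},\qquad\Phi_k\le r\iota^{-5/2}e^{-\gamma\eta k}. \tag{B.14}$$
Both bounds hold at $k=0$. Suppose they hold up to a time $k<\min(k_0,k_1)$.

*The irrelevant block.* We use (B.11), Lemma 5(iii) and $\eta\|\mathcal K\|\le1$. We also use $\|\nabla R(\bar A^j)-\nabla R(A^j)\|_F\le L\iota^{3/4}$. For small $\iota$ and all $j\le k$,
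$$\|A_2^{j+1}\|_F\le\big(1+2\eta\varepsilon+2\eta C_\varepsilon\|\nabla R(A^j)\|_F^2\big)\|A_2^j\|_F+C\eta\iota^{3/2}.$$
By (B.13), the product of the growth factors is $O(\iota^{-0.06})$. So, for small $\iota$,
$$\|A_2^{k+1}\|_F\le C\iota^{-0.06}\big(\iota^{7/8}+\iota^{3/2}\log(1/\iota)\big)\le\iota^{3/4}.$$

*The relevant block.* By (B.11), $A_1^{k+1}=\tilde A+O(\eta\iota^{3/2})$, where $\tilde A=A_1^k(I-2\eta G)$. The least eigenvalue of $W$ is below $\Lambda$, and its reciprocal is at least $\Phi_k/r$. Lemma 5(ii) thus gives $\operatorname{tr}(W^{-1}G)\le(-2\gamma+\varepsilon)\Phi_k$. For small $\eta$,
$$\operatorname{tr}(\tilde A^\top\tilde A)^{-1}=\operatorname{tr}\big(W^{-1}(I-2\eta G)^{-2}\big)\le(1-7\gamma\eta+C\eta^2)\Phi_k\le(1-6\gamma\eta)\Phi_k .$$
In particular $\sigma_{\min}(\tilde A)\gtrsim\iota^{5/4}$. The perturbation therefore changes each singular value by a factor $1+O(\eta\iota^{1/4})$. For small $\iota$ we get $\Phi_{k+1}\le e^{-\gamma\eta}\Phi_k$, which completes the induction.

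If $k_0>k_1$, then (B.14) gives $\Phi_{k_1}\le r\iota^{1/2}<1/\Lambda$, a contradiction. So $k_0\le k_1$. By Lemma 5(i) and Lemma 3,
$$R(A^{k_0})\le\vartheta(1/\Lambda)+\varepsilon+L\iota^{3/4}\le c_0 .\qquad∎$$

### B.5 Convergence of the Risk

*Proof of Theorem 1.* Each of the following events has probability at least $1-\delta/3$.

1. We have $\|A^0\|_F\le\iota\sqrt{3md/\delta}\le\iota^{7/8}$, by Markov's inequality.
2. We have $\sigma_{\min}(A^0U)\ge c\delta\iota\ge\iota^{5/4}$. To see this, consider the top $r\times r$ block of $A^0U$. The distance from each row to the span of the others is distributed as $|\mathcal N(0,\iota^2)|$. The inverse squares of these distances sum to the squared Frobenius norm of the inverse of the block.
3. For all $k<K$, the minibatch error satisfies $\|\Xi_k\|_F\le\min(\iota^{3/2},c_0/(2N))$. This follows from Lemma 3, Chebyshev's inequality and a union bound.

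On their intersection, Lemma 4 shows that the risk reaches $c_0$ within $O(\eta^{-1}\log(1/\iota))$ steps.

Lemma 5(i), applied with $A_1^\top A_1$ a large fixed multiple of the identity, shows that $R^\star\to0$ as $N\to\infty$, uniformly in $d$. We may thus assume that $\bar R:=(C_0+1)R^\star\le c_0$. By (B.5), also $R^\star\gtrsim N^{-2}$.

Consider a step with $R(A^k)\le c_0$. If $\|\nabla R(A^k)\|_F>c_0/N$, then (B.10) shows that the risk falls by at least $3\eta c_0^2/(8N^2)$. Otherwise, Lemma 2 and (B.10) give
$$R(A^{k+1})\le C_0R^\star+\eta c_0^2/(8N^2)\le\bar R .$$
So the iterates enter the set $\{R\le\bar R\}$ within $O(N^2/\eta)$ further steps, and they remain there until time $K$. ∎

## Appendix C. Proof for Theorem 2 and Corollary 1

### C.1 Proof for Theorem 2

Since $R_f(A)\le4+\sigma^2$, we may assume $R(A)\le c_0$. By (B.6), it suffices to show $R_f(A)\lesssim B+V$.

Let $\bar f=\mathbb E^\sharp f(U^\top(x+\Delta_1))$. Then
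$$\hat y_A-\bar f=\frac{\sum_i\kappa_i(f(U^\top x_i)-\bar f)-\bar f}Z+\sum_iq_i\xi_i .$$
By (B.4) and $\sum_iq_i^2\le1/Z$, we get $\mathbb E(\hat y_A-\bar f)^2\lesssim V$.

Put $z=U^\top x$ and $w=-U^\top Sx$. Then $\bar f=\mathbb E_vf(z+w+v)$ with $v\sim\mathcal N(0,\Sigma)$. By the symmetry of $v$, the difference $\bar f-f(z+w)$ is half the mean of a second difference of $f$. Lemma 6 therefore gives
$$|\bar f-f(z+w)|^2\lesssim\mathbb E\psi_2(v)+\mathbb P(\|v\|>v_0)\lesssim\beta(\Sigma)+\|\Sigma\|^2\lesssim B .$$
Finally, $\mathbb E\psi_1(w)=2\int(1-e^{-b/2})\,d\mu$. By (B.2) and Lemma 6(i) applied to $SU$,
$$\mathbb E|f(z+w)-f(z)|^2\lesssim\mathbb E\psi_1(w)+\mathbb P(\|w\|>v_0)\lesssim\int\min(1,b)\,d\mu+\|SU\|^2\lesssim B .\qquad∎$$

### C.2 Proof for Corollary 1

We may assume that $N$ exceeds a large constant. For $v\sim\mathcal N(0,\Sigma)$, let $\Sigma_{jj}$ be the variance of the coordinate $v_j$ in (2.1). By Lemma 6(ii), for small $\|\Sigma\|$,
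$$\beta(\Sigma)\asymp\sum_j\Sigma_{jj}^{\alpha_j}. \tag{C.1}$$
Indeed, the event $\|v\|>v_0$ contributes only $O(\|\Sigma\|^3)$, while the right side is at least $c\|\Sigma\|^2$. The definition of $e_N$ also gives
$$(\log N)^{r/2}/N\asymp e_N^2\sqrt{\det\Sigma_N}. \tag{C.2}$$

*Upper bound.* Choose $A$ with $S=\Sigma_N\oplus I$, which is possible since $m\ge r$. Then $b\le\|\Sigma_N\|a$. By Cauchy–Schwarz and Lemma 6(i),
$$\int\min(1,b)\,d\mu\le\mu\{a>1\}+\|\Sigma_N\|\int\min(1,a)\,d\mu\lesssim\beta(\Sigma_N).$$
Thus $B\lesssim e_N^2$ by (B.2) and (C.1). Also $V\lesssim e_N^2$ by (E.1) and (C.2). Hence $R^\star\lesssim e_N^2$, and Theorems 1 and 2 give the bound on $\sup_fR_f(A^K)$.

*The learned metric.* Let $A$ be any matrix with $R(A)\lesssim e_N^2$. By (B.6) and (C.1), $\Sigma_{jj}\lesssim e_N^{2/\alpha_j}$. An $r\times r$ covariance matrix is dominated by $r$ times its diagonal, so $\Sigma\lesssim\Sigma_N$.

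By (B.5), $\ell\asymp\log N$. By interlacing, at least $r$ eigenvalues of $S$ are at most $\|\Sigma\|\le1/\ell$. Moreover $\det S=\det\Sigma/\det(I+A_2^\top A_2)$. So (E.1) and (C.2) give
$$R(A)\gtrsim V\gtrsim e_N^2\Big(\det(I+A_2^\top A_2)\cdot\frac{\det\Sigma_N}{\det\Sigma}\Big)^{1/2}.$$
Both factors in the parentheses are bounded below, which proves $R^\star\gtrsim e_N^2$. Since $R(A)\lesssim e_N^2$, both are also bounded above. Hence $\|A_2\|\lesssim1$ and $\Sigma\asymp\Sigma_N$. Lemma 8 now gives (3.1).

*Minimax lower bound.* This is the classical hypercube argument. Let $e=N^{-\bar\alpha/(2\bar\alpha+r)}$ and $h_j=e^{1/\alpha_j}$. In the coordinates of (2.1), the unit cube contains $\asymp e^{-r/\bar\alpha}$ disjoint boxes with side lengths $h_j$. On each box, place a rescaled copy of a fixed smooth bump with height $\pm ce$.

For every choice of signs, the differences of order $k\in\{1,2\}$ with step $v$ are at most
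$$Cc\,e\min\big(1,\max_j|v_j|/h_j\big)^k .$$
This is at most $Cc\max_j|v_j|^{\alpha_j}$ for $k=2$, and at most $Cc\max_j|v_j|^{\min(\alpha_j,1)}$ for $k=1$. For $\|v\|\le v_0$ we have $\psi_1(v)\ge\psi_2(v)/4$ and $\psi_1(v)\gtrsim\|v\|^2$. The latter follows from Assumption 1(ii) near zero and from (2.1) elsewhere. So all these functions lie in $\mathcal F$ when $c$ is small.

Flipping one sign changes the function by $\asymp c^2e^2\prod_jh_j=c^2/N$ in squared $L^2$ norm under the Gaussian measure. The Kullback–Leibler divergence between the corresponding contexts is $O(c^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if these divergences are bounded, then every estimator misses a constant fraction of the signs in expectation, for some choice of signs. The worst-case risk is therefore $\gtrsim e^{-r/\bar\alpha}/N=e^2$. ∎

## Appendix D. Proof for Propositions 1 and 2

*Proof of Proposition 1.* Formula (B.1) remains valid. Condition on $x$ and on all the scores. This fixes the weights $q_i$. Let $\Pi$ be the orthogonal projection onto $\theta(x)^\perp$. The vectors $\Pi x_i$ are still standard Gaussian on that subspace. The conditional mean of $\sum_iq_ie^{\mathrm i\omega^\top\Delta_i}$ thus has modulus at most $e^{-\|\Pi\omega\|^2/2}$.

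By Jensen's inequality, the risk is at least $\mathbb E\int(1-e^{-\|\Pi\omega\|^2/2})^2d\mu$. Since $r\ge2$, we have $\|\Pi U\|=1$. Lemma 6(i) now bounds the integral below by a constant. ∎

*Proof of Proposition 2.* Let $N_1=2$ and $N_{j+1}=N_j^{100}$. Let $g$ be the centered stationary Gaussian process whose spectral measure has mass $\frac12N_j^{-0.6}$ at each of $\pm N_j^{0.26}$. Then $\int\omega^2d\mu<\infty$. Take $N=N_j$ with $j$ large. The choice $S=N^{-2/3}$ in Lemma 1 shows that $R^\star\lesssim N^{-2/3}\sqrt{\log N}$.

Consider the band $N^{1/4}\le|A|\le2N^{1/4}$. There $S\asymp N^{-1/2}$, $\Gamma\asymp V\gtrsim N^{-3/4}$ and $\varepsilon_A\to0$. By (B.3),
$$H\lesssim\int e^{-a/2}(a^2+Sa)\,d\mu .$$
The atoms with index below $j$ contribute $O(N^{-0.98})$. The other atoms have $a\gtrsim N^{0.02}$, so their contribution is smaller than any power of $N$. Thus $H=o(V)$, and Lemma 1 shows that $R$ increases with $|A|$ throughout the band.

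By Lemma 3, each step has length at most $L$. The iterates therefore never cross the band, and $|A^k|\le2N^{1/4}$ for all $k$. On this range, $a\ge1$ at the $j$-th pair of atoms, and $V\lesssim N^{-3/4}\sqrt{\log N}$. So $R(A^k)\ge B-CV\gtrsim N^{-0.6}$, which exceeds $N^{1/20}R^\star$ for large $j$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 6 (Properties of the Bias).** *Let $0\preceq\Sigma\preceq I_r$.*

*(i) If $Q$ has $r$ columns, $\|Q\|\le1$ and $p\in\{2,4\}$, then $\int\min(1,\|Q\omega\|^p)\,d\mu\gtrsim\|Q\|^p$. In particular $\beta(\Sigma)\gtrsim\|\Sigma\|^2$.*

*(ii) If $v\sim\mathcal N(0,\Sigma)$, then $\mathbb E\psi_2(v)\asymp\beta(\Sigma)$.*

*(iii) There are constants $\rho\ge1$ and $c$ such that $\beta(\Sigma/\rho)\le\beta(\Sigma)/14$ whenever $\|\Sigma\|\le c$.*

*Proof.* (i) Let $u$ be a top right singular vector of $Q$. The integral is at least $\|Q\|^p\int\min(1,|\langle u,\omega\rangle|^p)\,d\mu$. The last integral is a continuous positive function of $u$ on the unit sphere.

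(ii) We have $\psi_2(v)=4\int(1-\cos\omega^\top v)^2d\mu$. With $a=\omega^\top\Sigma\omega$,
$$\mathbb E(1-\cos\omega^\top v)^2=\tfrac32-2e^{-a/2}+\tfrac12e^{-2a}\asymp\min(1,a^2).$$

(iii) By (i), (ii) and Assumption 1(iii), for every integer $k\ge1$,
$$\beta(\Sigma/\rho_0^{2k})\lesssim2^{-k}\,\mathbb E\psi_2(v)+\mathbb P(\|v\|>v_0)\lesssim2^{-k}\beta(\Sigma)+\|\Sigma\|^3\lesssim(2^{-k}+\|\Sigma\|)\,\beta(\Sigma).$$
Take $k$ large and $\|\Sigma\|$ small. ∎

The next lemma shows that queries with few nearby context points account for only a fraction $O(1/\ell)$ of the variance.

**Lemma 7 (Size of the Variance).** *Suppose $d\le3m$ and $\ell=\log n_0\ge1$. Let $\Upsilon=n\,\mathbb E^\sharp[\kappa_1]/\nu^2$. For every fixed $p\ge0$,*
$$\mathbb E[J^p/\nu]\asymp\mathbb E\Upsilon\asymp V\asymp\frac1{n_0}\prod_{j=1}^d\min(s_j^{-1},\ell)^{1/2},\qquad\mathbb E[J^p\nu^{-3/2}]\lesssim\frac V\ell. \tag{E.1}$$

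*Proof.* Since $\|x\|^2=\|\zeta\|^2+x^\top Tx$, a change of variables gives, for any $\Psi\ge0$,
$$\mathbb E\Psi=\frac{(2\pi)^{-d/2}}{N\det S}\int\Psi\,n\,e^{-\|\zeta\|^2/2}d\zeta,\qquad n=e^{\ell-\zeta^\top W\zeta/2}.$$
We estimate the integral on each ray, against the weight $\varrho^{d-1}e^{-\varrho^2/2}d\varrho$ with $\varrho=\|\zeta\|$. On a ray, $\log n=\ell(1-\varrho^2/\varrho_0^2)$ for some $\varrho_0\in(0,\infty]$. Put $\Omega=\min(1,\varrho_0)^d$.

*Upper bound.* We have $n\Upsilon\le n/\nu\le\min(1,e^{1-\varrho^2/\varrho_0^2})$. So the radial integral of $J^pn/\nu$ is $O(\Omega)$.

*Lower bound.* If $\varrho\le\min(1,\varrho_0)$, then $n\ge1$. Jensen's inequality also gives $\mathbb E^\sharp\kappa_1\ge e^{-(d+\varrho^2)/2}$. So $n\Upsilon\gtrsim1$ on this interval, and its radial integral is $\gtrsim\Omega$.

The integral of $\Omega$ over all directions is proportional to the volume of $\{\|\zeta\|\le1,\ \zeta^\top W\zeta\le2\ell\}$. This volume is $\asymp\prod_j\min(1,\ell s_j)^{1/2}$. The first chain in (E.1) follows.

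*The last bound.* We have $n\nu^{-3/2}\le e^{-|\log n|/2}\le e^{-\ell|1-\varrho/\varrho_0|/2}$. If $\varrho_0\le1$, bound $J^pe^{-\varrho^2/2}$ by a constant and rescale $\varrho$ by $\varrho_0$. This gives a radial integral of $O(\varrho_0^d/\ell)$.

If $\varrho_0>1$, the range $\varrho\le\varrho_0/2$ contributes $O(e^{-\ell/4})$. On the remaining range, $J^p\varrho^{d-1}e^{-\varrho^2/2}\lesssim1/\varrho_0$, so the contribution is $O(1/\ell)$. In both cases the radial integral is $O(\Omega/\ell)$. ∎

**Lemma 8 (Block Comparison).** *If $\|A_2\|\lesssim1$, then $S\asymp\Sigma\oplus I$ in the positive semidefinite order.*

*Proof.* For $z=(z_1,z_2)\in E\oplus E^\perp$, we have $\|Az-A_1z_1\|\lesssim\|z\|$. Hence $\|z\|^2+\|Az\|^2\asymp\|z\|^2+\|A_1z_1\|^2$. Inverting gives $S\asymp(I+A_1^\top A_1)^{-1}\oplus I$. Restricting this to $E$ gives $\Sigma\asymp(I+A_1^\top A_1)^{-1}$. ∎
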